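# Learning Traps and the Halting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Liang and Mu's model of sequential learning, short-lived agents choose among correlated Gaussian sources and may become trapped in an inefficient set. We ask whether the outcome can be predicted from the prior. Consider sources with rational coefficients and a unique best set, and a family of independent priors indexed by one integer precision. The sets of precisions at which learning is efficient are exactly the recursively enumerable sets. Hence, for one fixed collection of sources, escape from a trap is undecidable. The construction uses exact ties among inferior sets of sources. Such ties can also prevent observation frequencies from converging, on an open set of priors. Under Liang and Mu's generic assumption excluding these ties, the outcome is decidable for rational data. It remains PSPACE-hard to predict, even with a fixed number of sources.

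## 1 Introduction

A community that learns from imperfect sources can settle on the wrong ones. Suppose an observer knows exactly which sources are available and what the community initially believes. Can the observer tell whether this will happen? If the best sources have long been ignored, is there a date after which it is safe to conclude that they will never be used?

We take up these questions in the model of Liang and Mu (2017), henceforth LM. Each source reports a linear combination of a payoff-relevant state and some confounders, plus Gaussian noise. Each agent observes the source that is currently most informative about the payoff-relevant state, and all observations are public.

LM characterize optimal learning when there is a unique best set of sources. Under the stronger assumption that the best set is unique within every subspace, they show that the community's observation frequencies converge, and they list the limits that arise as the prior varies. They do not describe which prior leads to which limit. One might expect a simple description, since choices do not depend on signal realizations and the community descends a convex function.

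To see the difficulty, think of a literature estimating one parameter with biased research designs. A new study is most useful when its bias offsets the bias accumulated in earlier work. So the accumulated bias largely dictates the next study. When two studies offset it equally well, the choice turns on which confounders are better understood. The accumulated bias can therefore act as the current line of a program, and knowledge of the confounders as its memory. We show that every program can be run in this way, and that its halting can be made to coincide with the discovery of the best sources.

Our first result concerns rational environments with a unique best set. Let the states be independent, and give all confounders but one a common prior precision $n$. For every recursively enumerable set $R$, there is an environment in which learning is efficient exactly when $n\in R$, and no other sets arise. In particular, there is a fixed environment in which no algorithm decides whether the community is trapped.

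Our second result shows that LM's convergence theorem also fails if only the overall best set is unique. Observation frequencies can oscillate forever, for an open set of priors.

Both results use exact ties in the speed of learning among inferior sets. Our third result imposes LM's stronger assumption, which holds generically. With rational data and a fixed order for breaking indifferences, the outcome is then decidable. But it is PSPACE-hard to distinguish efficient learning from learning that is slower by any given factor, even with fixed numbers of sources and states.

Earlier hardness results for Bayesian social learning concern the inference that an agent must perform (Hązła et al., 2019, 2021). Here each agent only inverts a matrix, and the best set is found by linear programming. The difficulty comes from the effect of each choice on later ones.

## 2 Model

There is a payoff-relevant state $\theta$ and a vector $b$ of $K-1$ confounders. The prior is Gaussian with positive definite covariance matrix $V^0$. Each observation of source $i\in\{1,\dots,N\}$ is a draw of

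$$X_i=a_i\theta+u_i'b+\epsilon,\qquad \epsilon\sim\mathcal N(0,1),$$

with fresh independent noise. Write $c_i=(a_i,u_i)$, and let $C$ be the matrix with rows $c_i'$. We call $C$ the *environment*.

Agent $t=1,2,\dots$ observes a source that minimizes the posterior variance of $\theta$. An indifferent agent picks the lowest index; our negative results hold for every tie-breaking rule. Let $m_i(t)$ count the observations of source $i$ through period $t$, and let $\tau_t$ be the resulting precision (inverse variance) of $\theta$. The *speed of learning* is $\lim\tau_t/t$.

The following notions are from LM. A set of sources is *spanning* if the span of its coefficient vectors contains $e_1=(1,0,\dots,0)'$. We assume that the set of all sources is spanning. A minimal spanning set $\mathcal S$ gives a unique representation $e_1=\sum_{i\in\mathcal S}\beta_ic_i$, and the highest speed attainable from it is

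$$\rho(\mathcal S)=\Big(\sum_{i\in\mathcal S}|\beta_i|\Big)^{-2}.$$

In LM's notation this is $Asd(\mathcal S)^{-2}$. For any set $\mathcal A$, let $\rho(\mathcal A)$ be the maximum over its minimal spanning subsets, or zero if there are none. Let $\overline{\mathcal A}$ consist of all sources whose coefficient vectors lie in the span of those in $\mathcal A$.

**Assumption 1 (Unique Minimizer).** *Exactly one minimal spanning set, denoted $\mathcal S^*$, maximizes $\rho$.*

**Assumption 2 (Subspace Uniqueness).** *For each spanning $\mathcal A$, exactly one minimal spanning subset of $\overline{\mathcal A}$ maximizes $\rho$ among such subsets.*

These are LM's Assumptions 4 and 5. The second implies the first, and it holds whenever different minimal spanning sets have different speeds. Learning is *efficient* if its speed is $\rho(\mathcal S^*)$.

## 3 Information Acquisition

Partition the current precision matrix according to $(\theta,b)$:

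$$P=(V^0)^{-1}+\sum_i m_i(t)\,c_ic_i'=\begin{pmatrix}p&z'\\ z&H\end{pmatrix}.$$

Define $\ell_i(x)=a_i+u_i'x$ and

$$Q_t(x)=(1,x)'P(1,x)=Q_0(x)+\sum_i m_i(t)\,\ell_i(x)^2.$$

By the Schur complement formula,

$$\tau_t=p-z'H^{-1}z=\min_xQ_t(x),\qquad\text{with minimizer } x_t=-H^{-1}z. \tag{1}$$

The *gain* from a source is the increase in $\tau_t$ from observing it once more. Each agent maximizes the gain.

**Lemma 1.** *The gain from source $i$ is*

$$g_i=\frac{\ell_i(x_t)^2}{1+u_i'H^{-1}u_i}. \tag{2}$$

*If $a_i=1$, then also $g_i=1+z'H^{-1}z-\Lambda(u_i)$, where*

$$\Lambda(u)=(z+u)'(H+uu')^{-1}(z+u). \tag{3}$$

*Proof.* By (1), the gain is $\min_w\{w'Hw+(\ell_i(x_t)+u_i'w)^2\}$, which equals (2). If $a_i=1$, the observation replaces $(p,z,H)$ by $(p+1,z+u_i,H+u_iu_i')$. Apply (1) again. □

We call $\Lambda(u)$ the *loss*. Among sources with $a_i=1$, an agent chooses the one that leaves the smallest accumulated bias $z+u_i$, measured against what will be known about the confounders.

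## 4 Main Results

For each positive integer $n$, consider the prior covariance matrix

$$V^n=\operatorname{diag}(1,1,1/n,\dots,1/n).$$

The *efficiency set* of an environment is the set of $n$ for which learning from $V^n$ is efficient. Recall that a set of positive integers is *recursively enumerable* if some program halts on exactly those inputs.

**Theorem 1.** *A set $R$ of positive integers is the efficiency set of some rational environment satisfying Unique Minimizer if and only if $R$ is recursively enumerable.*

*Moreover, given such an $R$ and any $L>1$, the environment can be chosen so that, for every $n\notin R$, no source in $\mathcal S^*$ is ever observed and the speed is below $\rho(\mathcal S^*)/L$.*

For example, there is an environment in which learning is efficient precisely when $n$ is prime. Better initial knowledge of the confounders can thus move a community into and out of a trap infinitely many times. Taking $R$ to be undecidable gives the following.

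**Corollary 1.** *There is a rational environment satisfying Unique Minimizer in which no algorithm decides, given $n$, whether learning from $V^n$ is efficient. Among the efficient cases, the date at which a source in $\mathcal S^*$ is first observed is not bounded by any computable function of $n$.*

For the second statement, note that simulating the community up to such a bound would decide $R$.

Theorem 1 uses an exact relation between a source's coefficients and a prior variance. The next result is robust to changes in the prior. It shows that Unique Minimizer cannot replace Subspace Uniqueness in LM's Theorem 3.

**Theorem 2.** *There is a rational environment satisfying Unique Minimizer, and a nonempty open set of priors, for which $m(t)/t$ does not converge.*

We turn finally to the generic case. Rational data are written in binary.

**Theorem 3.** *Consider rational environments satisfying Subspace Uniqueness, with rational prior covariance matrices.*

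*(a) With ties broken by lowest index, the sequence of choices is eventually periodic, and an algorithm decides whether learning is efficient.*

*(b) For every $L>1$, there are fixed $N$ and $K$ for which it is PSPACE-hard to distinguish efficient learning from learning at a speed below $\rho(\mathcal S^*)/L$. This holds for instances with independent priors whose long-run observation set is unchanged by all sufficiently small perturbations of the prior and the source precisions.*

The size of the permitted perturbation in (b) depends on the instance. Since $\rho(\mathcal S^*)$ is computable in polynomial time, (b) implies that no polynomial-time algorithm approximates the community's speed within a constant factor, unless P = PSPACE.

### 4.1 Proof Sketch for Theorem 1

We represent a program by a directed graph whose vertices are nearly orthonormal vectors. An arc $v\to w$ becomes the source $\theta+(w-v)'b+\epsilon$.

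Suppose that the accumulated bias $z$ is a vertex. An arc leaving $z$ produces a new bias of squared length about one. Any other arc produces squared length at least about two. So as long as $H$ is close to a multiple of the identity, (3) makes the community walk along the graph. At a fork, it moves toward the confounder with higher precision. This tests a counter stored as the difference between two diagonal entries of $H$.

The main obstacle is that every observation changes $H$, and these changes eventually swamp any prior. They must preserve both the near-isotropy of $H$ and the exact values of the counters. We therefore replace each program step by a long path. Its observations add to $H$ exactly a large multiple of the identity, plus the intended change in the counters. Lemma 5 constructs such paths with rational coordinates.

The halting instruction leads to a very precise source with a confounder of its own. Until that source is observed, this confounder makes it exactly as informative as an ordinary arc. One observation reveals enough about the confounder to make the source and a complementary partner the most attractive choices forever.

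## 5 Related Literature

The closest work is LM and its later versions (Liang and Mu, 2018, 2020), which build on Liang, Mu and Syrgkanis (2017). LM's Example 3 shows that tied sets can make the *planner's* allocation depend on the parity of the horizon. Our results concern the community's own choices, in environments whose best set is unique. The 2018 version also sharpens convergence of frequencies to a bounded error in signal counts. Lemma 8 is a statement of that kind; we prove it for completeness and do not claim it as new.

In experimental design, the loss (3) is familiar from sequential balancing of covariates (Atkinson, 1982). Mussmann (2026) bounds the performance of myopic Bayesian linear regression relative to the optimum. We ask instead what performance a given instance attains.

Several other dynamics are known to simulate computation. These include constrained random walks and queueing systems (Gamarnik, 2002), online gradient descent (Chatziafratis, Roughgarden and Wang, 2019), and replicator dynamics (Andrade, Frongillo and Piliouras, 2022). We borrow their general strategy and, like Gamarnik, use the counter machines of Minsky (1967). What is new here is a simulation by greedy reduction of a single Gaussian variance, in which every source is available in every period.

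## 6 Conclusion

LM describe the possible long-run outcomes by a simple condition on subspaces. We have shown that this description cannot be turned into a tractable prediction from the prior. Prediction is PSPACE-hard under their generic assumption, and undecidable if only the best set is required to be unique. The same limits apply to a policy-maker who wants to know whether an intervention is needed at all.

Our environments are very large, and we do not know how few confounders suffice. We also leave open whether the problem in Theorem 3 belongs to PSPACE.

## A Preliminaries

If source $i$ has been observed $m_i\ge1$ times, then $H\succeq m_iu_iu_i'$, so

$$u_i'H^{-1}u_i\le 1/m_i. \tag{4}$$

Let $s_t(\mathcal S)=\max_{i\in\mathcal S}u_i'H^{-1}u_i$, evaluated after period $t$. It is nonincreasing in $t$.

**Lemma 2.** *(a) For every minimal spanning set $\mathcal S$, we have $\tau_{t+1}-\tau_t\ge\rho(\mathcal S)/(1+s_t(\mathcal S))$.*

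*(b) If $\mathcal A$ is the set of sources observed infinitely often, then $\limsup\tau_t/t\le\rho(\mathcal A)$.*

*Proof.* (a) Since $\sum_{i\in\mathcal S}\beta_i\ell_i(x_t)=1$, some $i\in\mathcal S$ has $\ell_i(x_t)^2\ge\rho(\mathcal S)$. Apply (2).

(b) Consider the linear program

$$\min\Big\{\sum_{i\in\mathcal A}|\beta_i|\;:\;\sum_{i\in\mathcal A}\beta_ic_i=e_1\Big\}. \tag{5}$$

Its basic solutions are supported on minimal spanning sets. If $\mathcal A$ is spanning, its value is therefore $\rho(\mathcal A)^{-1/2}$, and duality gives an $x$ with $\ell_i(x)^2\le\rho(\mathcal A)$ for all $i\in\mathcal A$. If $\mathcal A$ is not spanning, some $x$ has $\ell_i(x)=0$ for all $i\in\mathcal A$. In both cases $\tau_t\le Q_t(x)\le\rho(\mathcal A)t+O(1)$. □

The next two lemmas concern a pair of sources with the same nonzero confounder vector $\omega$.

**Lemma 3.** *Let sources $Y$ and $Z$ have coefficients $(\alpha,\omega)$ and $(0,\omega)$, with $\alpha>0$. Suppose that some $x$ satisfies $\omega'x=-\alpha/2$ and $|\ell_i(x)|<\alpha/2$ for every other source $i$. Then Unique Minimizer holds, with $\mathcal S^*=\{Y,Z\}$ and $\rho(\mathcal S^*)=\alpha^2/4$.*

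*Proof.* Every representation of $e_1$ satisfies $1=\sum_i\beta_i\ell_i(x)\le(\alpha/2)\sum_i|\beta_i|$. The inequality is strict if a source outside the pair is used. The pair attains equality. □

**Lemma 4 (Lock-in).** *Let $Y$ and $Z$ have coefficients $\pi_Y(\alpha,\omega)$ and $\pi_Z(0,\omega)$, with $\alpha\ge6$ and $\pi_Y,\pi_Z\ge0.99$. Suppose that agent $t+1$ observes $Y$. With $W=H^{-1}$ evaluated before this observation, define*

$$x(\xi)=x_t+\frac{\xi-\omega'x_t}{\omega'W\omega}\,W\omega,\qquad W_\infty=W-\frac{W\omega\omega'W}{\omega'W\omega}.$$

*Suppose that*

$$|\omega'x_t|<\alpha,\qquad \max_{|\xi|\le\alpha}\ell_i(x(\xi))^2<4\,(1+u_i'W_\infty u_i)\quad\text{for all } i\notin\{Y,Z\}. \tag{6}$$

*Then every later agent observes $Y$ or $Z$, and the speed is $\rho(\{Y,Z\})$.*

*Proof.* Suppose that only the pair has been observed since period $t$. The terms added to $Q_t$ depend on $x$ only through $\xi=\omega'x$. So the current minimizer is $x(\xi)$, where $\xi$ is a weighted average of $\omega'x_t$, $-\alpha$ and $0$. In particular $|\xi|\le\alpha$. The current $H$ also satisfies $H^{-1}\succeq W_\infty$. By (2) and (6), every source outside the pair has gain below 4.

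Since $Y$ has been observed, (4) gives $\omega'H^{-1}\omega\le\pi_Y^{-2}$. The gains from $Y$ and $Z$ are thus at least $0.49(\alpha+\xi)^2$ and $0.49\xi^2$. One of these is at least $0.49\alpha^2/4>4$. This proves the first claim by induction.

As the gains exceed 4, Lemma 2(b) implies that both sources are observed infinitely often. Then (4) and the two parts of Lemma 2 give the speed. □

## B Proof of Theorem 1

### B.1 Efficiency Sets Are Recursively Enumerable

Let $\rho_2<\rho(\mathcal S^*)$ be the highest speed of any other minimal spanning set, or zero if there is none. We claim that learning is efficient if and only if

$$\frac{\rho(\mathcal S^*)}{1+s_t(\mathcal S^*)}>\rho_2\quad\text{for some } t. \tag{7}$$

Efficiency implies $\liminf\tau_t/t>\rho_2$, and by Lemma 2(a) so does (7). By Lemma 2(b), this inequality forces every source in $\mathcal S^*$ to be observed infinitely often. Then $s_t(\mathcal S^*)\to0$ by (4). This gives (7), and by Lemma 2 it gives efficiency.

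A program can simulate the community in rational arithmetic and halt when (7) holds. This proves necessity. The rest of this appendix proves sufficiency.

### B.2 Counter Machines

A *counter machine* has a vector $y$ of integer counters and finitely many instructions. One instruction is initial, and some may be halting. Each other instruction $s$ tests one counter, whose value we denote by $y[s]$. It takes branch $s^+$ if $y[s]>0$ and branch $s^-$ otherwise. Each branch $j$ adds a fixed integer vector $\delta_j$ to $y$, with $\|\delta_j\|_\infty\le2$, and passes to an instruction $\operatorname{next}(j)$. On input $n$, the counters start at $y^0=(n,0,\dots,0)$.

We use two standard facts (Minsky, 1967). Every recursively enumerable set is the set of inputs on which some such machine, with one halting instruction, halts. And a Turing machine using $\Sigma$ tape cells can be simulated with counters of size $2^{O(\Sigma)}$, by storing the two halves of the tape as integers.

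### B.3 Paths with a Prescribed Effect on Precision

Call a family of vectors *nearly orthonormal* if every entry of its Gram matrix is within $0.01$ of the corresponding entry of the identity. Write $\mathbf e_j$ for the coordinate vectors of $\mathbb R^d$. We extend $J\times J$ matrices to $d\times d$ matrices by adding zeros.

**Lemma 5.** *Fix $J$ and finitely many triples $(v,w,E)$, where $v,w\in\{0,\mathbf e_1,\dots,\mathbf e_J\}$ and $E$ is a rational symmetric $J\times J$ matrix. Let $d$ be a sufficiently large power of 4, and put $\kappa=4d^2$. Then each triple has a path $v=v_0,v_1,\dots,v_{2d^3}=w$ in $\mathbb Q^d$ with*

$$\sum_{k=1}^{2d^3}(v_k-v_{k-1})(v_k-v_{k-1})'=\kappa I+E. \tag{8}$$

*The paths can be chosen so that all their interior points, together with $\mathbf e_1,\dots,\mathbf e_J$, are nearly orthonormal.*

*Proof.* We first satisfy (8) approximately and then correct the error. Limits are taken as $d\to\infty$, and matrix errors are in operator norm.

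*Step 1: random paths.* Draw all interior points independently and uniformly from $\{\pm d^{-1/2}\}^d$. They are rational unit vectors, and their inner products with each $\mathbf e_j$ are $\pm d^{-1/2}$. There are $O(d^6)$ pairs of points. By Hoeffding's inequality, with probability tending to one, all their inner products are at most $0.005$ in absolute value.

For one path and $k=1,\dots,d^3$, put

$$p_k=v_{2k}-v_{2k-2},\qquad q_k=v_{2k-1}-\tfrac12(v_{2k-2}+v_{2k}).$$

The two steps through $v_{2k-1}$ are $\frac12p_k\pm q_k$. They contribute $\frac12p_kp_k'+2q_kq_k'$ to (8). Except at the two ends of the path, $\mathbb E\,p_kp_k'=2I/d$ and $\mathbb E\,q_kq_k'=3I/(2d)$.

Split the indices $k$ into their four residue classes modulo 4. Within a class, the pairs $(p_k,q_k)$ are independent, and each vector has norm at most 2. The sum of $p_kp_k'$, or of $q_kq_k'$, over a class therefore has expected squared Frobenius distance $O(d^3)$ from its mean. With probability tending to one, all these distances are at most $d^{7/4}$.

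Fix a realization with these properties for all paths. For each path and each $a\in\{1,2,3,4\}$,

$$G_a:=2\sum_{k\equiv a}q_kq_k'=\tfrac34d^2\,(I+o(1)),\qquad G:=\kappa I+E-\tfrac12\sum_kp_kp_k'=3d^2\,(I+o(1)).$$

These matrices are rational and, for large $d$, positive definite.

*Step 2: the correction.* Keep the even points fixed. Move the odd points so that $q_k$ becomes $T_aq_k$ when $k\equiv a$. Then (8) holds if

$$\sum_{a=1}^4T_aG_aT_a'=G. \tag{9}$$

The real matrices $T_a=\frac12G^{1/2}G_a^{-1/2}=I+o(1)$ solve (9). It suffices to show that rational solutions are dense among real solutions. We can then take rational $T_a=I+o(1)$, so that every point moves by $o(1)$ and the family is nearly orthonormal.

*Step 3: rational solutions.* Diagonalize each of $G,G_1,\dots,G_4$ by a rational congruence, and look for diagonal solutions of the transformed equation. Each coordinate requires a rational solution of $\sum_{a=1}^4\mu_at_a^2=\mu$, where $\mu$ and the $\mu_a$ are positive rationals.

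Meyer's theorem states that an indefinite rational quadratic form in five variables has a nontrivial rational zero (Serre, 1973, Chapter IV). Apply it to $\sum_a\mu_at_a^2-\mu t_0^2$. Such a zero has $t_0\ne0$, so (9) has a rational solution.

Now give $\mathbb R^{4d}$ the inner product with matrix $\operatorname{diag}(G_1,\dots,G_4)$. Equation (9) says that the $d$ rows of $(T_1,\dots,T_4)$ have Gram matrix $G$. Hence any real solution is the image of our rational solution under an isometry. That isometry is a product of reflections. Replace each reflecting vector by a nearby rational vector. This gives a rational isometry, and so a rational solution arbitrarily close to the real one. □

### B.4 The Environment

Fix a counter machine. Its *nodes* are its instructions, its branches, and one extra node $\hat h$ for each halting instruction $h$. Number the nodes $1,\dots,J$.

Let $D(y)$ be the diagonal matrix with entry $y[s]$ at each node $s^+$ and zeros elsewhere. It is linear in $y$. Let $D_0$ be diagonal with entry $1/2$ at each node $s^-$ and zeros elsewhere.

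Apply Lemma 5, with $\kappa\ge1000$, to obtain:

- a path from $0$ to the coordinate vector of the initial instruction, with $E=D_0$;
- for each branch $j$ of each instruction $s$, a path from $\mathbf e_j$ to $\mathbf e_{\operatorname{next}(j)}$, with $E=D(\delta_j)-(\mathbf e_j-\mathbf e_s)(\mathbf e_j-\mathbf e_s)'$.

Form a directed graph from the steps of these paths, the arcs $\mathbf e_s\to\mathbf e_{s^+}$ and $\mathbf e_s\to\mathbf e_{s^-}$, and the *exit arcs* $\mathbf e_h\to\mathbf e_{\hat h}$. No arc enters $0$. Non-halting instructions have two outgoing arcs, the nodes $\hat h$ have none, and every other vertex has one. The *vector* of an arc $v\to w$ is $u=w-v$. It satisfies $\|u\|^2<3$.

The confounders are a vector $b\in\mathbb R^d$ and one scalar $\zeta_h$ for each halting instruction. Each non-exit arc, with vector $u$, gives an *arc source*

$$\theta+u'b+\epsilon.$$

Each exit arc, with vector $u_h$, gives two *exit sources*

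$$Y_h=\alpha_h\theta+\alpha_hu_h'b+\sigma_h\zeta_h+\epsilon,\qquad Z_h=\alpha_hu_h'b+\sigma_h\zeta_h+\epsilon.$$

Here $\alpha_h\ge6$ and $\sigma_h>0$ are rationals with $\alpha_h^2=1+\sigma_h^2$. The numbers $(k\pm1/k)/2$, for integer $k$, supply arbitrarily large such pairs.

In the same way, choose $B\ge1000\kappa$ such that $B$ and $B+1$ are both squares of rationals. In the prior for input $n$, all states are independent, $\theta$ and the $\zeta_h$ have unit variance, and $b$ has precision matrix

$$nB\,I+D(y^0).$$

Each diagonal entry is $nB$ or $n(B+1)$. A rational rescaling of the coordinates of $b$, independent of $n$, therefore gives each of them variance $1/n$. With one halting instruction, the rescaled prior is $V^n$. Rescaling affects neither choices nor speeds, so we work in the original coordinates.

### B.5 The Simulation

Until an exit source is observed, the $\zeta_h$ remain independent of everything else. During this phase we write $z$ and $H$ for the blocks that correspond to $b$.

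Call a history a *walk* if it consists of arc sources and follows the graph from $0$. After a walk, $z$ is the current vertex, because the arc vectors telescope.

Let $k$ be the number of completed paths, and put $\gamma_k=nB+k\kappa$. Let $y$ equal $y^0$ plus the increments of the branches whose paths have been completed. By (8), at the completion of path $k\ge1$,

$$H=\gamma_kI+D_0+D(y). \tag{10}$$

Indeed, the negative term in $E$ cancels the contribution of the preceding arc $\mathbf e_s\to\mathbf e_j$.

Since $H$ increases over time, it lies between its values at completions $k$ and $k+1$, where completion $0$ means the prior. At both completions the counters are at most $n+2k$ in absolute value. For any arc vector $u$, it follows that

$$(\gamma_k-n-2k)I\preceq H\preceq H+uu'\preceq(\gamma_k+\kappa+n+2k+4)I.$$

At a halting instruction, the same bounds follow directly from (10). Both $n+2k$ and $\kappa+4$ are at most $0.002\gamma_k$. So after every walk,

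$$0.99\gamma_kI\preceq H\preceq H+uu'\preceq1.01\gamma_kI. \tag{11}$$

**Lemma 6.** *Until an exit source is observed, every agent has a unique best choice, and the history is the walk that follows the machine's computation on input $n$. If the machine reaches a halting instruction $h$, the next agent observes $Y_h$. Otherwise no exit source is ever observed.*

*Proof.* Suppose that the history so far is this walk. We first compare the losses of all arcs, including exit arcs.

If an arc leaves $z$, then $z+u$ is a nonzero vertex, so $\|z+u\|^2\le1.01$.

Now take an arc $v\to w$ with $v\ne z$. Then $w\notin\{0,v\}$, and at most one of $z,v$ is zero. So $z-v+w$ is a combination of at most three distinct nonzero vertices, whose squared coefficients sum to at least 2. Their Gram matrix has eigenvalues at least $0.97$, which gives $\|z+u\|^2\ge1.94$. By (11),

$$\Lambda(u)<\frac{1.03}{\gamma_k}\ \text{ for arcs leaving } z,\qquad \Lambda(u)>\frac{1.9}{\gamma_k}\ \text{ for all other arcs}. \tag{12}$$

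Next consider the exit sources. The $\zeta$-coordinates of $x_t$ vanish, and its $b$-part $x$ has norm at most $2/B$. By (2), the gain from $Y_h$ is

$$\frac{\alpha_h^2(1+u_h'x)^2}{1+\sigma_h^2+\alpha_h^2\,u_h'H^{-1}u_h}=\frac{(1+u_h'x)^2}{1+u_h'H^{-1}u_h}.$$

This is exactly the gain that an arc source with vector $u_h$ would have. The gain from $Z_h$ is at most $(u_h'x)^2<0.01$, whereas an arc leaving $z$ has gain at least $1-\Lambda(u)>0.99$. So the agent chooses an arc leaving $z$, with $Y_h$ standing for the exit arc at $h$.

It remains to check the choice at a non-halting instruction $s$. There $H$ is diagonal by (10), and for $j\in\{s^+,s^-\}$,

$$\Lambda(\mathbf e_j-\mathbf e_s)=\Big(H_{jj}+1-\frac1{H_{ss}+1}\Big)^{-1}. \tag{13}$$

The two values of $H_{jj}$ are $\gamma_k+y[s]$ and $\gamma_k+1/2$. The agent strictly prefers $s^+$ if $y[s]\ge1$, and strictly prefers $s^-$ if $y[s]\le0$. This is the branch that the machine takes. □

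### B.6 Halting

The next lemma allows small changes in source precisions, for use in Appendix D.

**Lemma 7.** *Multiply each source's coefficient vector by a factor in $[0.99,1.01]$. Suppose that the first exit source observed is $Y_h$, and that $\|z\|\le2$ just before this observation. Then (6) holds for the pair $\{Y_h,Z_h\}$.*

*Proof.* The vector $\omega$ has $b$-part $\alpha_hu_h$ and $\zeta_h$-coordinate $\sigma_h$. Just before the observation, $W$ is block diagonal. Its $b$-block is at most $I/B$, and its $\zeta$-block is the identity. Hence

$$\|x_t\|\le2/B,\qquad |\omega'x_t|<\alpha_h,\qquad \omega'W\omega\ge\sigma_h^2.$$

For $|\xi|\le\alpha_h$, the $b$-part of $x(\xi)$ therefore has norm at most

$$\frac2B+\frac{2\alpha_h}{\sigma_h^2}\cdot\frac{\sqrt2\,\alpha_h}{B}<\frac5B.$$

Its inner product with any arc vector is below $0.01$ in absolute value. So every arc source has $\ell_i(x(\xi))^2\le1.01^4<4$.

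Consider an exit source at another halting instruction $f$, with factor $\pi$. The $\zeta_f$-coordinate of $x(\xi)$ is zero, and this coordinate forms a separate unit block of $W_\infty$. Thus $\ell_i(x(\xi))^2\le1.01^2\pi^2\alpha_f^2$ and $u_i'W_\infty u_i\ge\pi^2\sigma_f^2$. Since $1.01^2\alpha_f^2<4\sigma_f^2$, condition (6) follows. □

To finish the proof of Theorem 1, take a machine with one halting instruction $h$ and halting set $R$. Choose $\alpha_h^2/4>L$. Apply Lemma 3 to the vector $x$ with $b$-part zero and $\zeta_h$-coordinate $-\alpha_h/(2\sigma_h)$. Every arc source has $\ell_i(x)=1$, so Unique Minimizer holds, with $\mathcal S^*=\{Y_h,Z_h\}$ and $\rho(\mathcal S^*)=\alpha_h^2/4$.

If $n\in R$, Lemmas 6, 7 and 4 show that learning is efficient. If $n\notin R$, no exit source is observed, and $\tau_t=1+t-z'H^{-1}z=t+O(1)$. The speed is then $1<\rho(\mathcal S^*)/L$. □

## C Proof of Theorem 2

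Take a machine with two counters, two instructions and no halting instruction. Instruction $s\in\{1,2\}$ tests counter $s$. Its positive branch returns to $s$, and its other branch passes to the other instruction. Both branches of instruction 1 add $(-1,2)$. Both branches of instruction 2 add $(2,-1)$.

Use the environment and prior of Appendix B.4 with $n=1$. Add an independent confounder $\zeta$ of unit variance and the sources

$$Y=3\theta+10\zeta+\epsilon,\qquad Z=10\zeta+\epsilon.$$

Lemma 3, with $x_\zeta=-0.15$ and all other coordinates zero, gives Unique Minimizer.

Now perturb the prior precision matrix by any symmetric matrix of norm less than $\eta$, where $\eta\le0.01$ is chosen below. We keep $z$, $H$ and $\Lambda$ for the unperturbed quantities at the same history. Formulas (10)–(13) hold after every walk, whether or not its branches agree with the tests.

*The history is a walk.* Suppose that it is a walk so far. Let $\tilde z$ and $\tilde H$ be the perturbed blocks for $(b,\zeta)$, and let $x=-\tilde H^{-1}\tilde z$. Then $\tilde H\succeq\frac12\operatorname{diag}(BI,1)$, so

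$$\tfrac12x_\zeta^2\le x'\tilde Hx=\tilde z'\tilde H^{-1}\tilde z\le 8/B+2\eta^2.$$

Hence $|x_\zeta|\le0.1$. Also $[\tilde H^{-1}]_{\zeta\zeta}\ge1/\tilde H_{\zeta\zeta}\ge1/2$. By (2), the gains from $Y$ and $Z$ are at most $16/51$.

To compare arc sources, integrate out $\zeta$. The prior precision matrix of $(\theta,b)$ changes by at most $2\eta$ in norm. So in (3), the perturbation shifts $z$ and $H$ by fixed terms of norm at most $2\eta$. By (11), each loss changes by at most $c\eta/\gamma_k$, for an absolute constant $c$.

Choose $\eta$ so that $2c\eta<1/(20\kappa)$. By (12), arcs leaving $z$ still beat all other arcs, and their gains exceed $0.9$. So the walk continues.

*Late tests are correct if $|y[s]|\ge k/10$.* By (11) and (13), the unperturbed losses of the two branches then differ by at least

$$\frac{k/10-1/2}{(1.01\gamma_k)^2}.$$

Since $\gamma_k/k\to\kappa$, this exceeds $1/(20\kappa\gamma_k)$ for large $k$. The perturbation cannot reverse the comparison.

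*Frequencies oscillate.* Let $\phi$ be the fraction of executed instructions that were instruction 1. Then

$$y_1/k=2-3\phi+o(1),\qquad y_2/k=3\phi-1+o(1).$$

If the walk stayed at one instruction $s$ forever, we would have $y[s]/k\to-1$, and a correct test would make it leave. So it switches infinitely often in each direction.

A late switch from 1 to 2 requires $y_1<k/10$, and hence $\phi>0.6$. A late switch from 2 to 1 requires $y_2<k/10$, and hence $\phi<0.4$. Every instruction takes $2d^3+1$ periods. The combined frequency of the two arcs leaving instruction 1 is therefore $\phi/(2d^3+1)+o(1)$, which does not converge. □

## D Proof of Theorem 3

### D.1 Signal Counts

For a minimal spanning set $\mathcal S$, let $\lambda^{\mathcal S}_i=|\beta_i|/\sum_j|\beta_j|$ for $i\in\mathcal S$, and let $\lambda_i^{\mathcal S}=0$ otherwise. Following the approach of Liang and Mu (2018), we first obtain a logarithmic error and then remove the logarithm.

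**Lemma 8.** *Under Subspace Uniqueness, for every prior there is a minimal spanning set $\mathcal S$ such that $m(t)=\lambda^{\mathcal S}t+O(1)$ and the speed is $\rho(\mathcal S)$.*

*Proof.* Let $\mathcal A$ be the set of sources observed infinitely often. By Lemma 2(a), the gains are bounded away from zero. So by Lemma 2(b), $\mathcal A$ is spanning. Let $\mathcal S$ be the best minimal spanning subset of $\overline{\mathcal A}$.

For $i\in\mathcal S$, the vector $u_i$ is a combination of the $u_j$ with $j\in\mathcal A$. Hence (4) gives $s_t(\mathcal S)\to0$. Since $\rho(\mathcal A)\le\rho(\mathcal S)$, Lemma 2 gives $\tau_t/t\to\rho(\mathcal S)$.

Change the signs of sources and rescale $\theta$ so that $\rho(\mathcal S)=1$ and $e_1=\sum_{i\in\mathcal S}\lambda_ic_i$, where $\lambda=\lambda^{\mathcal S}$. Let $r_t$ count the observations outside $\mathcal S$, and put

$$F_t(x)=Q_0(x)+\sum_{j\notin\mathcal S}m_j(t)\ell_j(x)^2,\qquad \Gamma_t=\min\{F_t(x):\ell_i(x)=1\text{ for all } i\in\mathcal S\}.$$

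Program (5) on $\overline{\mathcal A}$ has the unique solution $\lambda$. By strict complementarity for linear programs, there are $x^*$ and $\eta>0$ with $\ell_i(x^*)=1$ on $\mathcal S$ and $\ell_j(x^*)^2\le1-\eta$ on $\overline{\mathcal A}\setminus\mathcal S$. Consequently

$$\tau_t\le t-r_t+\Gamma_t,\qquad \Gamma_t\le(1-\eta)r_t+O(1). \tag{14}$$

*Step 1: a logarithmic bound.* By (14), $r_t=o(t)$. For each $i\in\mathcal S$, linear independence gives an $x$ with $\ell_i(x)=1/\lambda_i$ and $\ell_j(x)=0$ on $\mathcal S\setminus\{i\}$. Then $\tau_t\le Q_t(x)=m_i(t)/\lambda_i^2+o(t)$, so $\liminf m_i(t)/t>0$.

By (4) and Lemma 2(a), the gain in period $t$ is at least $1-O(1/t)$. Together with (14), this gives

$$\tau_t=t+O(\log t),\qquad r_t=O(\log t).$$

*Step 2: balance within $\mathcal S$.* The function $Q_t$ is a weighted sum of squares of a fixed finite list of affine functions. By Cramer's rule and the Cauchy–Binet formula, its minimizer is a convex combination of the zeros of the nonsingular square subsystems. Thus $x_t$ is bounded.

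The identity $P(1,x_t)=\tau_te_1$ and the linear independence of $\{c_i:i\in\mathcal S\}$ now give

$$m_i(t)\,\ell_i(x_t)=\lambda_i\tau_t+O(1+r_t)\qquad(i\in\mathcal S). \tag{15}$$

So $g_i=(\lambda_i\tau_t/m_i(t))^2\,\big(1+O((1+r_t)/t)\big)$. If agent $t+1$ chooses $i\in\mathcal S$, it follows that

$$m_i(t)/\lambda_i\le m_j(t)/\lambda_j+O(1+r_t)\quad\text{for all } j\in\mathcal S.$$

Averaging with weights $\lambda_j$ gives $m_i(t)\le\lambda_i(t-r_t)+O(1+r_t)$. This bound persists between observations of $i$, because $r_t$ and $t-r_t$ are nondecreasing. The counts in $\mathcal S$ sum to $t-r_t$, so

$$m_i(t)=\lambda_i(t-r_t)+O(1+r_t)\qquad(i\in\mathcal S). \tag{16}$$

*Step 3: $r_t$ is bounded.* For $i\in\mathcal S$, put $\xi_i=\ell_i(x_t)-1$. Then $\sum_i\lambda_i\xi_i=0$, and (15)–(16) give $\xi_i=O(\log t/t)$. Expanding the squares and using (16),

$$\sum_{i\in\mathcal S}m_i(t)\,\ell_i(x_t)^2=t-r_t+o(1).$$

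Moving $x_t$ by $O(\log t/t)$ makes it feasible in the definition of $\Gamma_t$. This changes $F_t$ by $o(1)$, since the coefficients of $F_t$ are $O(\log t)$. With (14), we obtain

$$\tau_t=t-r_t+\Gamma_t+o(1).$$

A late observation outside $\mathcal S$ leaves $t-r_t$ unchanged and raises $\tau_t$ by at least $1-o(1)$. It therefore raises $\Gamma_t$ by at least $1-o(1)$. Since $\Gamma_t$ never falls, infinitely many such observations would contradict (14). So $r_t$ is bounded, and (16) proves the lemma. □

### D.2 Part (a)

With rational data, $\lambda^{\mathcal S}$ is rational. By Lemma 8, $\Delta(t)=m(t)-\lambda^{\mathcal S}t$ takes finitely many values. For each such value, the posterior variances resulting from the $N$ possible choices are rational functions of $t$. Their ranking is therefore eventually constant. So for large $t$, the value $\Delta(t)$ determines the next choice and hence $\Delta(t+1)$. The choices are eventually periodic.

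The algorithm enumerates all pairs consisting of a finite prefix and a finite cycle of sources. For each pair, it tests whether the resulting infinite sequence obeys the choice rule. Beyond the prefix, this requires finitely many polynomial inequalities with rational coefficients to hold at every nonnegative integer, the variable being the number of completed cycles. Each inequality is decided by checking the integers up to a bound on the roots, and then the leading coefficient.

Some pair passes the test. By Lemma 8, the sources in its cycle form $\mathcal S$. Learning is efficient exactly when $\mathcal S=\mathcal S^*$. □

### D.3 Part (b)

Fix a PSPACE-complete language, and encode each string as an integer $n$ by prefixing a 1 and reading it in binary. By Appendix B.2, a fixed counter machine decides the language with counters bounded by $2^{\operatorname{poly}(\log n)}$. It has two halting instructions, $\mathrm{acc}$ and $\mathrm{rej}$. Since it always halts, it never repeats a configuration, so it runs for at most $2^{\operatorname{poly}(\log n)}$ steps.

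Build its environment $C$ with $\alpha_{\rm acc}^2>L\alpha_{\rm rej}^2$. Apply Lemma 3 to the vector $x$ with $b$-part zero and each $\zeta_h$-coordinate equal to $-\alpha_h/(2\sigma_h)$. This shows that the accepting pair is the unique best set. Its speed is more than $L$ times that of the rejecting pair.

By Lemma 6, the community makes strict choices until it observes $Y_{\rm acc}$ or $Y_{\rm rej}$, according to the machine's answer. This takes at most $M$ periods, for an integer $M\ge n$ computable in time polynomial in $\log n$.

Rescale $b$ as in Appendix B.4, so that the prior is independent with variances $1$ and $1/n$. Constants below depend only on $C$ and $L$.

*Removing ties between sets.* Let $C_\varepsilon$ be obtained by dividing row $i$ of $C$ by $1+\varepsilon^i$. The minimal spanning sets do not change, and

$$\rho_\varepsilon(\mathcal S)^{-1/2}=\sum_{i\in\mathcal S}|\beta_i|\,(1+\varepsilon^i).$$

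Different sets give different polynomials in $\varepsilon$. So for all sufficiently small $\varepsilon>0$ the speeds are distinct, and Subspace Uniqueness holds. By continuity, the accepting pair remains best, and it remains more than $L$ times as fast as the rejecting pair.

*Preserving the computation.* After at most $M$ observations from $C$, the entries of $P$ are $O(M)$ and have a fixed common denominator. The variance $[P^{-1}]_{11}$ is thus a fraction with denominator $O(M^K)$. Two distinct such variances differ by at least a constant times $M^{-2K}$.

Passing to $C_\varepsilon$ changes $P$ by $O(\varepsilon M)$. Both precision matrices are at least $I$, so their inverses also differ by $O(\varepsilon M)$. Take

$$\varepsilon=\varepsilon_0M^{-2K-1},$$

where $\varepsilon_0>0$ is a sufficiently small fixed rational. Then all choices through the first exit observation are unchanged and remain strict. We may also ensure that every row factor lies in $(0.99,1)$, and that $\|z\|\le2$ in the original coordinates just before the exit.

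Lemmas 7 and 4 now show that the community locks into the accepting pair if the machine accepts, and into the rejecting pair otherwise. Learning is efficient in the first case, and slower than optimal by a factor greater than $L$ in the second. The matrix $C_\varepsilon$ and the prior are computable in polynomial time, and $N$ and $K$ do not depend on $n$. This proves hardness.

Finally, the outcome rests on finitely many strict choices and on the strict inequalities (6). All the quantities involved are continuous in the prior and in the row factors. So the same pair is observed in the long run throughout a neighborhood of each instance. □
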